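\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\wh}{\widehat}
\newcommand{\of}{\overline{f}}
\newcommand{\ou}{\overline{u}}
\newcommand{\oU}{\overline{U}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Curvature-Constrained Bandits\\ without the Lipschitz Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study bandit problems on the $d$--dimensional torus, $d \geq 2$, when the Hessian
of the mean-payoff function is only known to lie in a convex, rotation-invariant
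neighborhood of the zero matrix. This set may be unbounded, so that the environments
need not share a Lipschitz constant, or even a modulus of continuity. We prove that
sublinear regret is possible if and only if the constraint rules out logarithmic
spikes. Whenever it does, the minimax regret is at most $T^{d/(d+1)}$ up to
logarithmic factors, which is polynomially smaller than the rate $T^{(d+1)/(d+2)}$ of
Lipschitz bandits with a known constant. The minimax exponents that occur are exactly
$1$ and the numbers between $(d+2)/(d+4)$ and $d/(d+1)$, both for fixed environments
and against an oblivious adversary. In the former case, one explicit strategy, which
is told nothing about the constraint, achieves the bound $T^{d/(d+1)}$ on every
learnable class.
\end{abstract}

\section{Introduction}

In a bandit problem, a player repeatedly picks an arm and receives a noisy reward,
whose mean is an unknown function $f$ of the arm. The regret compares the rewards
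collected in $T$ rounds to those of the best arm. When the arms form a continuum,
almost none of them can be tried, and the regret depends on what the value of $f$ at
one arm reveals about its value at the others. \smallskip

\noindent
\textbf{Smoothness in continuum-armed bandits.}
The usual answer is a Lipschitz or H{\"o}lder condition, either global or around the
maxima~\cite{Agr95,Kle04,AOS07,KSU08,HOO}. For Lipschitz functions in dimension $d$,
the minimax regret is of order $T^{(d+1)/(d+2)}$. Bubeck, Stoltz and Yu~\cite{BSY11}
objected that a strategy should not have to be told the smoothness of its
environment. They obtained this rate without knowing the Lipschitz constant, by
estimating it on a grid. For the estimate to be reliable, they assumed that the
Hessian of $f$ is bounded, and they presented this as a way of discarding
pathological functions. Some restriction is indeed needed: over the Lipschitz and
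H{\"o}lder scales, adaptation has a polynomial price~\cite{LC18,Had19}. \smallskip

\noindent
\textbf{Which constraints on the Hessian are enough?}
A bounded Hessian discards much more than pathologies. It forbids every kink, cusp
and sharp ridge, and it already forces $f$ to be Lipschitz. We ask which constraints
on the Hessian suffice by themselves, and what regret they lead to. The literature
offers a few points of comparison.
\begin{itemize}
\item For a bounded Hessian, the exponent of $T$ in the minimax regret is
$(d+2)/(d+4)$, see~\cite{AOS07,LWS21}.
\item For a negative semi-definite Hessian on a convex domain it is $1/2$, both in the
stochastic and in the adversarial case~\cite{AFH13,BDKP15,BE16}.
\item For Besov balls, it is that of the H{\"o}lder class into which the ball
embeds~\cite{Sin21}.
\end{itemize}
The last result suggests that, as a constraint is relaxed and rougher functions are
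let in, the exponent should pass the Lipschitz one and climb gradually to $1$. We
show that this never happens for convex, rotation-invariant constraints. \smallskip

\noindent
\textbf{Links with nonlinear potential theory.}
Functions whose Hessians lie in a convex cone are well studied in analysis. That the
logarithm marks the threshold for their H{\"o}lder continuity is part of the theory of
the Riesz characteristic of Harvey and Lawson~\cite{HL18}. Trudinger and
Wang~\cite{TW99} deduce $p$--Laplace inequalities from such constraints, and these
give Caccioppoli estimates~\cite{HKM93}. Our Lemmas~\ref{lm:cone} and~\ref{lm:energy}
are versions of these classical facts, and we include their short proofs. What is
new, to our knowledge, is their use to bound the number of places where a maximum can
hide. \smallskip

\noindent
\textbf{Our contributions.}
We consider all closed, convex, rotation-invariant constraints that contain a
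neighborhood of the zero matrix, and prove the following (Theorems~\ref{th:strat}
and~\ref{th:main}).
\begin{itemize}
\item If the constraint allows the Hessians of all the spikes $-\ln(h^2+|x|^2)$,
$h>0$, then the minimax regret equals $T$. Otherwise, its exponent lies in the
interval $[(d+2)/(d+4),\,d/(d+1)]$.
\item Every point of this interval occurs. The Lipschitz exponent lies in the gap
between the interval and $1$. In the plane, only $2/3$ and $1$ are possible.
\item A single strategy, depending only on $d$ and $T$, achieves the exponent
$d/(d+1)$ on all learnable classes. It also achieves the optimal exponent
$(d+2)/(d+4)$ when the Hessian is bounded.
\end{itemize}
Here are some examples, where $H$ is the Hessian and $M,\delta>0$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c}
\hline
Constraint & Minimax exponent \\
\hline
$\tr H \geq -M$ & $(d+2)/(d+4)$ \\
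$\lmax(H) \leq M$ & $(d+2)/(d+4)$ \\
$\lmax(H) + \delta \tr H \leq M$, \ with $(d-2)\delta < 1$ & $d/(d+1)$ \\
$\lmax(H) + \delta \tr H \leq M$, \ with $(d-2)\delta \geq 1$ & $1$ \\
$\tr H \leq M$ & $1$ \\
\hline
\end{tabular}
\end{center}
The third line allows cusps $-|x|^\alpha$ with
$\alpha = (1-(d-2)\delta)/(1+\delta)$. This H{\"o}lder exponent can be arbitrarily
small, yet the exponent of the regret does not move.

Like the strategy of~\cite{BSY11}, and those of~\cite{Sli11,Bul15} after it, ours reads
the smoothness off the data. It splits a cube until the gaps to the optimum are
constant, up to a factor close to $1$, on a grid around that cube. The constraint on
the Hessian guarantees that nothing hides between the points of such a grid. It also
bounds the integral of the $d$-th power of the gradient of the logarithm of the gaps.
This energy is invariant under dilations, so every split uses up about the same
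amount of it, however small the cube.

The dimension is fixed throughout, and we make no attempt to optimize logarithmic
factors. For $d \geq 3$ we do not have a formula for the exponent of every individual
constraint. \medskip

\noindent
\textbf{Outline of the paper.}
Section~\ref{sec:set} states the lower bounds, sorts the learnable constraints into
three types, and deals with the two easy ones. Section~\ref{sec:main} treats the third
type and gives the adaptive strategy. Section~\ref{sec:all} extends the upper bound to
changing environments and finds all possible exponents. The lower bounds are proved in
the appendix.

\section{Setting and notation}
\label{sec:set}

The set of arms is $\cX = \R^d/\Z^d$, with $d \geq 2$, and functions on $\cX$ are
identified with periodic functions on $\R^d$. (Periodicity removes a boundary effect:
on a cube, a harmonic function attains its maximum on the boundary, where its values
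are arbitrary.) At round $t$ the player picks $I_t \in \cX$ and gets a reward
$Y_t \in [0,1]$, drawn independently from a distribution with mean $f(I_t)$. With
$f^\star = \max f$, the expected regret is
\[
R_T = T f^\star - \E \sum_{t=1}^T Y_t \,.
\]
We write $|x|$ for the Euclidean norm, $B(x,R)$ for the closed ball, $\|H\|$ for the
operator norm, and $H_f$ for the Hessian of $f$.

\begin{assumption}
\label{ass:1}
{\rm
The set $\cA$ of symmetric $d \times d$ matrices is closed and convex, contains a
neighborhood of $0$, and is invariant under conjugation by orthogonal matrices.
}
\end{assumption}

Such a set is called a \emph{constraint}. We denote by $\cF_\cA$ the convex set of all
$C^2$ functions $f : \cX \to [0,1]$ with $H_f(x) \in \cA$ for all $x$. The minimax
value of $R_T$ over the environments with $f \in \cF_\cA$ is $V_T(\cA)$.

We also consider changing environments. There, the mean reward at round $t$ is
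$f_t(I_t)$, for a sequence $f_1,\ldots,f_T \in \cF_\cA$ chosen beforehand, and
$Tf^\star$ is replaced by $\max_x \sum_t f_t(x)$. The minimax regret is then
$W_T(\cA) \geq V_T(\cA)$. The \emph{exponent} of $V_T$ is $\limsup \ln V_T/\ln T$, and
similarly for $W_T$.

The letters $c,C$ stand for positive constants that may depend on $d$, $\cA$ and other
fixed parameters, but not on $T$, $f$, or the scale $\eps$ introduced below. We set
$\ell = \lceil \log_2 T \rceil$ and take $T$ large enough in terms of these constants.
We write $a \lesssim b$ when $a \leq \ell^k b$ for some $k$ that only depends on $d$.

\subsection{Lower bounds on the minimax regret}

Let $D = \operatorname{diag}(1,-1,\ldots,-1)$. We say that $\cA$ \emph{allows spikes} if
it contains $tD$ and $-tI$ for all $t \geq 0$. The name comes from the Hessian of
$-\ln(h^2+|x|^2)$, which in an orthonormal basis starting with the direction of $x$
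equals
\begin{equation}
\label{eq:spike}
2\,\frac{|x|^2 D - h^2 I}{(h^2+|x|^2)^2}\,.
\end{equation}
For $\gamma \in [0,1]$, we put
\[
z_\gamma = \max\left\{ \frac d2, \ \frac{(1+\gamma)(d-1)}{2} \right\}.
\]

\begin{theorem}
\label{th:LB}
Let $\cA$ be a constraint.
\begin{enumerate}
\item[\rm (a)] If $\cA$ allows spikes, then $V_T(\cA) = T$ for all $T \geq 1$.
\item[\rm (b)] In all cases, $V_T(\cA) \geq c\,T^{(d+2)/(d+4)}$.
\item[\rm (c)] Let $\gamma \in [0,1]$ and $c_0 > 0$. Suppose that for all unit vectors
$e$, all $t \geq 0$ and all symmetric $N$,
\begin{equation}
\label{eq:ridge}
\|N\| \leq c_0 (1+t)^\gamma \quad \Longrightarrow \quad -t\,ee^\top + N \in \cA\,.
\end{equation}
Then $V_T(\cA) \geq c\,T^{(z_\gamma+1)/(z_\gamma+2)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:LB}. The hard environments in~(c) consist of a sharp
concave ridge with one small bump hidden along its crest.

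\subsection{Three types of constraints, and how to handle the first two}
\label{sec:types}

For a real number $\theta$ and a unit vector $e$, let
\[
\Lambda_\theta(H,e) = e^\top H e + \frac{\theta}{d-1} \bigl( \tr H - e^\top H e \bigr).
\]
This is linear in $H$ and affine in $\theta$, and $\Lambda_{d-1}(H,e) = \tr H$. Summing
over an orthonormal basis gives
\begin{equation}
\label{eq:trace}
\sum_{i=1}^d \Lambda_\theta(H,e_i) = (1+\theta) \tr H\,.
\end{equation}

\begin{lemma}
\label{lm:types}
If $\cA$ does not allow spikes, then for some $M > 0$ one of the following holds
simultaneously for all $H \in \cA$ and all unit vectors $e$:
\begin{enumerate}
\item[\rm (I)] $\tr H \geq -M$;
\item[\rm (II)] $\Lambda_{-1}(H,e) \leq M$;
\item[\rm (III)] $\Lambda_\theta(H,e) \leq M$, for a fixed $\theta \in (0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H \in \cA$. Averaging its conjugates over the orthogonal group shows that
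$(\tr H/d)\,I \in \cA$. Hence, if $-tI \notin \cA$ for some $t>0$, then $\tr H \geq -dt$
and~(I) holds.

Otherwise, $tD \notin \cA$ for some $t>0$. Consider the closed convex planar set
$P = \{ (a,b) : \operatorname{diag}(a,b,\ldots,b) \in \cA \}$. It is a neighborhood of
the origin and misses $(t,-t)$, so there are $\xi,\zeta$ and $M>0$ with
\[
\xi a + \zeta b \leq M < t(\xi - \zeta) \qquad \text{for all } (a,b) \in P.
\]
Thus $\xi > \zeta$. As $(-s,-s) \in P$ for all $s>0$, we also have $\xi + \zeta \geq 0$.
It follows that $\xi > 0$ and $\theta_0 = \zeta/\xi \in [-1,1)$.

Averaging the conjugates of $H$ over the orthogonal maps that fix $e$ shows that
$(a,b) \in P$ for $a = e^\top H e$ and $b = (\tr H - a)/(d-1)$. Therefore
$\Lambda_{\theta_0}(H,e) \leq M/\xi$. If $\theta_0 = -1$, this is~(II). If not,
\eqref{eq:trace} shows that $\Lambda_{d-1}$ is bounded from above on $\cA$ as well.
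The same then holds for every $\Lambda_\theta$ with $\theta_0 \leq \theta \leq d-1$, and
this interval meets $(0,1)$. \qed
\end{proof}

For the first two types, good arms are plentiful.

\begin{lemma}
\label{lm:volume}
Let $\cA$ be of type {\rm (I)} or {\rm (II)}, $f \in \cF_\cA$, and
$T^{-1/2} \leq \eps \leq 1$. Draw $n(\eps) = \lceil \ell^{d+2} \eps^{-d/2} \rceil$
independent uniform arms. With probability at least $1-T^{-2}$, one of them satisfies
$f \geq f^\star - \eps/10$.
\end{lemma}

\begin{proof}
Let $x^\star$ be a maximizer, $u = f^\star - f$, and let $\ou(s)$ be the average of $u$
on the sphere of radius $s$ around $x^\star$. The average of
$\Lambda_\theta\bigl(H_u(x^\star+se),e\bigr)$ over unit vectors $e$ is
$\ou''(s) + \theta\,\ou'(s)/s$.

In case~(I), this gives $(s^{d-1}\ou')' \leq M s^{d-1}$, hence
$\ou(s) \leq Ms^2/(2d)$. In case~(II), it gives $(\ou'/s)' \geq -M/s$. Since
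$0 \leq \ou \leq 1$, there is $s_0 \in [1/4,1/2]$ with $\ou'(s_0) \leq 4$. Integrating
from $s$ to $s_0$ yields $\ou'(s)/s \leq 16 + M \ln(1/s)$ for $s \leq 1/4$.

In both cases, the average of $u$ on $B(x^\star,s)$ is at most $Cs^2\ln(1/s)$. We take
$s = c\sqrt{\eps/\ell}$. By Markov's inequality, $u \leq \eps/10$ on half of this ball.
The probability that all the arms miss this half is at most
$\exp(-c\,\ell^{2+d/2}) \leq T^{-2}$. \qed
\end{proof}

In a changing environment, the lemma applies to $(f_1+\ldots+f_T)/T \in \cF_\cA$. The
EXP3 strategy~\cite{ACFS02} on $n$ arms has expected regret at most
$3\sqrt{Tn\ln n}$. Running it on $n(\eps)$ random arms, with $\eps = T^{-2/(d+4)}$,
gives
\begin{equation}
\label{eq:easy}
W_T(\cA) \lesssim T^{(d+2)/(d+4)} \qquad \text{for types (I) and (II).}
\end{equation}
This argument is of little use for type~(III), where the $\eps$--optimal arms may have
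a volume as small as $\eps^{d/(1-\theta)}$.

\section{Achieving a regret $T^{d/(d+1)}$ not knowing the constraint}
\label{sec:main}

The gap of a poor arm is cheap to measure up to a constant factor, and expensive to
measure much more precisely. We therefore work with relative errors. Fix
$\kappa = 12^{-d}/100$ and a scale $\eps \in [T^{-1/2},1]$. A \emph{shifted gap} is a
function
\[
U = b - f, \qquad \text{with } f \in \cF_\cA, \quad b \in \R, \quad \eps \leq U \leq 4\,.
\]
A \emph{query} at $x$ returns an arbitrary answer $\wh U(x)$ between $e^{-\kappa}U(x)$
and $e^{\kappa}U(x)$. A \emph{search of cost $N$} is a deterministic sequential rule
that, for all shifted gaps and all such answers, stops after at most $N$ queries, one
of which is at a point where $U \leq 1.1 \min U$.

\subsection{Some preliminary results on the gaps}

In this subsection $\cA$ is of type~(III), $\alpha = 1-\theta$, and $U$ is a shifted
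gap. Thus $\Lambda_\theta(H_U,e) \geq -M$ everywhere.

\begin{lemma}
\label{lm:cone}
If $|y-x| \leq R$, then
\[
U(y) - U(x) \leq \left( \frac{|y-x|}{R} \right)^{\!\alpha}
\Bigl( \max_{B(x,R)} U - U(x) + MR^2 \Bigr).
\]
In particular, $|f(y)-f(x)| \leq (1+M)\,|y-x|^\alpha$ for all $x,y$.
\end{lemma}

\begin{proof}
Let $A$ be the last factor in the display, and let
\[
w(y) = U(y) - U(x) + M|y-x|^2 - A\,\bigl(|y-x|/R\bigr)^\alpha.
\]
Then $w \leq 0$ at $x$ and on the boundary of $B(x,R)$. At $y \neq x$, take $e$ along
$y-x$. The functional $\Lambda_\theta(\cdot,e)$ vanishes on the Hessian of
$|y-x|^\alpha$ and equals $2+2\theta$ on that of $|y-x|^2$. Hence
$\Lambda_\theta(H_w(y),e) > 0$, and $H_w(y)$ is not negative semi-definite. So $w$ has
no local maximum in the punctured open ball, and $w \leq 0$ on $B(x,R)$. The last claim
follows by taking $R=1$; it is trivial when $|y-x|>1$. \qed
\end{proof}

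\begin{lemma}
\label{lm:energy}
For all $\eta > 0$,
\[
\int_\cX \frac{|\nabla U|^d}{(U+\eta)^d} \leq C\,\eta^{1-d}
\qquad \text{and} \qquad
\int_\cX \frac{|\nabla U|^2}{U} \leq C\,\ell\,.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:trace}, $\tr H_U \geq -dM$. As $\theta < 1 \leq d-1$, we also get
$\Lambda_1(H_U,e) \geq -dM$, that is, $\tr H_U + (d-2)\,e^\top H_U e \geq -d(d-1)M$.
For $p \in \{2,d\}$ and $e$ along $\nabla U$, it follows that
\[
\operatorname{div}\bigl( |\nabla U|^{p-2} \nabla U \bigr)
= |\nabla U|^{p-2} \bigl( \tr H_U + (p-2)\,e^\top H_U e \bigr)
\geq -d^2 M\,|\nabla U|^{p-2}.
\]
We multiply by a nonnegative function $g(U)$ and integrate by parts:
\[
\int_\cX g'(U)\,|\nabla U|^p \leq d^2 M \,\bigl(\max g(U)\bigr) \int_\cX |\nabla U|^{p-2}.
\]
The choice $g(U) = U - \min U \leq 1$ and H{\"o}lder's inequality show that
$\int |\nabla U|^p \leq C$, hence $\int |\nabla U|^{p-2} \leq C$. The first claim now
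follows from $p=d$ and $g(U) = \eta^{1-d} - (U+\eta)^{1-d}$, and the second from $p=2$
and $g(U) = \ln(U/\eps)$. \qed
\end{proof}

From now on, a \emph{cube} is a dyadic cube $Q$ of $\cX$ with side
$r \leq \sqrt{\eps}/\ell$, so that $Mr^2 \leq \kappa\eps/2$. Denoting its center by
$x_Q$, we attach to it the balls and the grid
\[
B_j = B(x_Q,\,jdr), \qquad
\Gamma(Q) = B_3 \cap \bigl( x_Q + (r/\ell^2)\,\Z^d \bigr).
\]
The grid has at most $C\ell^{2d}$ points. Let $m^-$ and $m^+$ be the least and largest
values of $U$ on it. The next lemma says that these two numbers control $U$ between the
grid points.

\begin{lemma}
\label{lm:grid}
For every cube $Q$,
\[
\max_{B_2} U \leq m^+ + \kappa\eps
\qquad \text{and} \qquad
\min_Q U \geq 2m^- - m^+ - 2\kappa\eps\,.
\]
\end{lemma}

\begin{proof}
Let $R = r/\ell$. Rounding coordinates toward $x_Q$ shows that each point of $B_3$ is
within $\sqrt d\,R/\ell$ of $\Gamma(Q)$. For large $T$ we have
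$(\sqrt d/\ell)^\alpha \leq 1/2$. Lemma~\ref{lm:cone} thus gives, for any two points
$x,y$ this close,
\begin{equation}
\label{eq:half}
U(y) \leq \frac12\,U(x) + \frac12 \Bigl( \max_{B(x,R)} U + MR^2 \Bigr).
\end{equation}
Let $E(t) = \max_{B(x_Q,t)} U - m^+ - MR^2$. Taking $x$ in the grid
in~\eqref{eq:half} yields $E(t) \leq E(t+2R)/2$ for all $t \leq 3dr$. We may apply this
$\ell$ times starting from $t = 2dr$, since $2\ell R \leq dr$. Hence
$E(2dr) \leq 4\cdot 2^{-\ell} \leq \kappa\eps/2$, which gives the first claim. For the
second, we use~\eqref{eq:half} with $x \in Q$ and $y$ in the grid, and bound the maximum
by the first claim. \qed
\end{proof}

We call $Q$ \emph{uneven} if $m^+ \geq e^{2\kappa} m^-$, and we put
$S(Q) = \max_{B_3} U$. The following count is the heart of the argument. Its powers of
$\eta$ do not depend on $\alpha$.

\begin{lemma}
\label{lm:count}
Every uneven cube satisfies $S(Q) \leq Cr^\alpha$. Moreover, for all $\eta>0$,
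\begin{enumerate}
\item[\rm (a)] at most $C\ell^{d^2+1}\eta^{1-d}$ uneven cubes satisfy $S(Q) \geq \eta$;
\item[\rm (b)] at most $C\ell^{2d+2}\eta^{-1}$ uneven cubes satisfy
$S(Q) \geq \eta\,r^{2-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be uneven. The oscillation of $U$ on $B_3$ is at least $\kappa m^+$, and it is at
most $Cr^\alpha$ by Lemma~\ref{lm:cone}. This gives the first claim. As
$S(Q) \geq \eps$, uneven cubes have at most $C\ell$ different sides.

Let $S_j = \max_{B_j} U$. These numbers lie in $[\eps,4]$ and $2^\ell > 4/\eps$, so
$S_{j+1} \leq 2S_j$ for some $j \in \{3,\ldots,\ell+2\}$. The ball $B_j$ contains points
$x,x'$ with $U(x) = S_j$ and $U(x') \leq e^{-2\kappa}S_j$. By Lemma~\ref{lm:cone} with
$R=r$, moving either point by a vector $v$ with $|v| \leq r$ changes $U$ by at most
$3S_j(|v|/r)^\alpha$. Therefore
\[
U(x+v) - U(x'+v) \geq \kappa S_j \qquad \text{whenever } |v| \leq cr\,.
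\]
We integrate $\nabla U$ along the segments $[x'+v,\,x+v]$, and then over those $v$ that
are orthogonal to $x-x'$. This gives $\int_{B_{j+1}} |\nabla U| \geq cS_j r^{d-1}$. The
volume of $B_{j+1}$ is at most $C(\ell r)^d$, so H{\"o}lder's inequality yields
\[
\int_{B_{j+1}} |\nabla U|^p \geq c\,\ell^{-d(p-1)}\,S_j^p\,r^{d-p}
\qquad \text{for } p \in \{2,d\}.
\]
Now $U \leq 2S_j$ on $B_{j+1}$ and $S_j \geq S(Q)$. In cases~(a) and~(b), respectively,
we obtain
\[
\int_{B_{\ell+3}} \frac{|\nabla U|^d}{(U+\eta)^d} \geq c\,\ell^{-d(d-1)}
\qquad \text{and} \qquad
\int_{B_{\ell+3}} \frac{|\nabla U|^2}{U} \geq c\,\ell^{-d}\eta\,.
\]
The balls $B_{\ell+3}$ of the cubes of a given side cover each point of $\cX$ at most
$C\ell^d$ times. We conclude by summing over these cubes, applying
Lemma~\ref{lm:energy}, and summing over the sides. \qed
\end{proof}

\subsection{A strategy in stages}

A cube is \emph{declared flat} if the answers to the queries at the points of
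$\Gamma(Q)$ satisfy $\max \wh U \leq e^{4\kappa} \min \wh U$. The procedure
\textsc{Refine} starts with the partition of $\cX$ into the largest cubes, which we call
initial. It queries the grid of each cube and, unless the cube is declared flat, treats
its $2^d$ children in the same way. It uses neither $\theta$ nor $M$.

\begin{corollary}
\label{cor:refine}
If $\cA$ is of type {\rm (III)}, then \textsc{Refine} is a search of cost
$\lesssim \eps^{1-d}$. More precisely, for all $\eta>0$,
\begin{equation}
\label{eq:cap}
\#\bigl\{ \text{queries for non-initial cubes with answer at least } \eta \bigr\}
\leq \ell^{(d+2)^2} \eta^{1-d}.
\end{equation}
\end{corollary}

\begin{proof}
A cube that is split is uneven, and the grids of its children lie in its ball $B_3$. An
answer of at least $\eta$ in one of these grids implies $S(Q) \geq \eta/2$.
So~\eqref{eq:cap} follows from Lemma~\ref{lm:count}(a). All answers exceed $\eps/2$, and
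there are $\lesssim \eps^{-d/2} \leq \eps^{1-d}$ initial cubes. This bounds the cost.

When the procedure stops, a minimizer of $U$ lies in a cube declared flat. For this
cube $m^+ \leq e^{6\kappa}m^-$, and Lemma~\ref{lm:grid} gives
$\min U \geq (2 - e^{6\kappa} - 2\kappa)\,m^- \geq m^-/1.1$. \qed
\end{proof}

The strategy of Figure~\ref{fig:strat} runs \textsc{Refine} at decreasing scales. It
adds random queries to take care of types~(I) and~(II).

\begin{figure}[t]
\rule{\linewidth}{.5pt}
{\small
\emph{Parameters}: the dimension $d$ and the number $T$ of rounds. Initially, $b=2$.
\medskip

\emph{To answer a query at $x$}: pull $x$ repeatedly, let $\wh U_n$ be $b$ minus the
average of the first $n$ rewards, and return $\wh U_n$ as soon as
$\sqrt{2\ln T/n} \leq \kappa\,\wh U_n/2$.
\medskip

\emph{Exploration}: for $\eps = 1, 1/2, 1/4, \ldots$, as long as
$\eps \geq T^{-2/(d+4)}$,
\begin{enumerate}
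\item Query $\lceil \ell^{d+2}\eps^{-d/2} \rceil$ independent uniform arms;
\item Run \textsc{Refine} at scale $\eps$, and abandon it as soon as~\eqref{eq:cap} fails
for some $\eta$;
\item Let $m$ be the least answer obtained in steps 1 and 2, and $\wh x$ the
corresponding arm. Replace $b$ by $b - m + \eps$.
\end{enumerate}

\emph{Exploitation}: pull the last $\wh x$ in all remaining rounds, if any.
}

\rule{\linewidth}{.5pt}
\caption{\label{fig:strat} A strategy that does not depend on the constraint.}
\end{figure}

\begin{theorem}
\label{th:strat}
For every constraint $\cA$ that does not allow spikes, the strategy of
Figure~\ref{fig:strat} satisfies
\[
\sup_{\cF_\cA} R_T \lesssim T^{d/(d+1)}.
\]
If the eigenvalues of the matrices in $\cA$ are bounded from below, the same strategy
satisfies $\sup_{\cF_\cA} R_T \lesssim T^{(d+2)/(d+4)}$.
\end{theorem}

\begin{remark}
By Theorem~\ref{th:LB}, the strategy has the minimax exponent both for a bounded Hessian
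and for the third example of the introduction. These exponents differ when $d \geq 3$.
No strategy can do the same for two H{\"o}lder classes with different
exponents~\cite{LC18}. The doubling trick removes the need to know $T$.
\end{remark}

\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $1-2T^{-2}$ every
average of $n$ rewards computed by the strategy is within $\sqrt{2\ln T/n}$ of its mean.
For types~(I) and~(II), we also require the conclusion of Lemma~\ref{lm:volume} at each
of the at most $\ell$ stages. The failure of these events adds at most $1$ to the
expected regret, so we assume that they hold.

We claim that each stage starts with $\eps \leq b - f^\star \leq 3\eps$. This is true of
the first stage. If it is true of some stage, then $U = b-f$ is a shifted gap, and the
stopping rule makes all answers valid. Some queried arm satisfies $U \leq 1.1\min U$.
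For types~(I) and~(II) it is found in step~1. For type~(III) it is found in step~2, which
is never abandoned, by Corollary~\ref{cor:refine}. Hence
\[
|m - \min U| \leq 0.12\,\min U \leq \eps/2 \qquad \text{and} \qquad
f^\star - f(\wh x) \leq 4\eps\,.
\]
The new value of $b - f^\star$ is $\min U - m + \eps$, which lies in
$[\eps/2,\,3\eps/2]$. This proves the claim.

A query at $x$ ends at the latest when $\sqrt{2\ln T/n} \leq \kappa U(x)/3$, and each of
its pulls has a regret of at most $U(x)$. Its total regret is therefore
$\lesssim 1/U(x) \leq 1/\eps$. Step~1 and the initial cubes thus cost
$\lesssim \eps^{-1-d/2}$ per stage, and $\lesssim T^{(d+2)/(d+4)}$ in total. The
exploitation rounds cost at most $8\,T^{(d+2)/(d+4)}$.

It remains to account for the non-initial cubes. Let $\eta = T^{-1/(d+1)}$. The pulls of
arms with $U \leq 2\eta$ cost at most $2\eta T$ altogether. The other queries have
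answers of at least $\eta$. By the rule of step~2, there are $\lesssim \eta^{1-d}$ of
them per stage, whatever the type of $\cA$, and each costs $\lesssim 1/\eta$. Since
$\eta T = \eta^{-d} = T^{d/(d+1)} \geq T^{(d+2)/(d+4)}$, the first bound follows.

Finally, suppose that $H_f \succeq -MI$, so that $\cA$ is of type~(I). Taylor's
inequality at $x - \nabla U(x)/M$ and the positivity of $U$ give
$|\nabla U|^2 \leq 2MU$. Hence $|\nabla \ln U| \leq \sqrt{2M/\eps}$, and $\ln U$ varies
by at most $C/\ell \leq 2\kappa$ on the grid of any cube. All initial cubes are then
declared flat, which gives the second bound. \qed
\end{proof}

\section{The full range of minimax exponents}
\label{sec:all}

\subsection{From searches to changing environments}

A search also tells us where to explore against an adversary. The second half of the
next proof is the information-theoretic argument of~\cite{RVR16}, combined with the
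minimax theorem as in~\cite{BDKP15,BE16}; see~\cite{FRSS22} for general convex classes.
It proves that a good strategy exists, without making it explicit.

\begin{lemma}
\label{lm:adv}
Let $\cA$ be of type {\rm (III)} and $z>0$. If there is a search of cost
$N(\eps) \lesssim \eps^{-z}$ at every scale $\eps \in [T^{-1/2},1]$, then
$W_T(\cA) \lesssim T^{(z+1)/(z+2)}$.
\end{lemma}

\begin{proof}
Let $\eps$ be the least power of $2$ above $T^{-1/(z+2)}$, let $\eta$ range over
$\eps,2\eps,\ldots,1$, and put
$\lambda = \kappa^{-2}\eps^{-1}\sum_\eta N(\eta) \lesssim \eps^{-z-1}$. We first show
that for each $\of \in \cF_\cA$ there is a distribution $p$ on the arms such that
\begin{equation}
\label{eq:design}
g^\star - \int \of \,\mathrm{d}p \ \leq \ 4\eps + \lambda \int (g-\of)^2 \,\mathrm{d}p
\qquad \text{for all } g \in \cF_\cA\,.
\end{equation}
Run the search at scale $\eta$ on $\oU_\eta = \of^\star + 3\eta - \of$, with exact
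answers. Give each queried point $x$ the mass
$8\eta/\bigl(\lambda\kappa^2\,\oU_\eta(x)^2\bigr)$, and add these masses over $\eta$. As
$\oU_\eta \geq 3\eta$, their total is at most $1$; we put the rest on a maximizer of
$\of$. Since $\of^\star - \of \leq \oU_\eta$, we have
$\of^\star - \int \of\,\mathrm{d}p \leq 3\eps$. This proves~\eqref{eq:design} when
$g^\star \leq \of^\star + \eps$.

Otherwise, $g^\star - \of^\star \in [\eta,2\eta]$ for some $\eta$. The function
$U = \of^\star + 3\eta - g$ is then a shifted gap at scale $\eta$, with
$\min U \leq 2\eta$. If the answers $\oU_\eta(x)$ were all valid for $U$, some queried
point would satisfy $3\eta e^{-\kappa} \leq U(x) \leq 2.2\,\eta$, which is false. So
$|g(x) - \of(x)| \geq \kappa\,\oU_\eta(x)/2$ at some queried point. This point
contributes at least $2\eta$ to the last term of~\eqref{eq:design}, which is thus proved.

By Lemma~\ref{lm:cone}, there is a finite set $G$ of arms, with $\ln \#G \leq C\ell$,
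such that rounding an arm to $G$ changes each function of $\cF_\cA$ by at most $T^{-2}$.
Since $\lambda \leq T$, we may round $p$ to $G$ at the price of replacing $4\eps$ by
$5\eps$. We let the player use only $G$, and replace each reward by a Bernoulli variable
with that mean. There are then finitely many deterministic strategies. By the minimax
theorem, it suffices to bound the regret under an arbitrary finitely supported prior on
the sequence $(f_t)$ and on the comparison arm $X \in G$.

At round $t$, let $\of$ be the conditional mean of $f_t$ given the past, and let $g$ be
its conditional mean given the past and $X$. Both lie in $\cF_\cA$, by convexity. We draw
$I_t$ from the distribution $p$ attached to $\of$. By~\eqref{eq:design} and Pinsker's
inequality,
\[
\E\bigl[ f_t(X) - f_t(I_t) \bigr] = \E\bigl[ g(X) - \of(I_t) \bigr]
\leq 5\eps + \frac\lambda2\,\mathcal{I}_t\,,
\]
where $\mathcal{I}_t$ is the mutual information between $X$ and the $t$-th observation,
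given the past. By the chain rule, $\sum_t \mathcal{I}_t \leq \ln\#G$. Hence
$W_T(\cA) \leq 1 + 5\eps T + C\lambda\ell$. \qed
\end{proof}

\subsection{Constraints close to concavity}

When the positive eigenvalues are much smaller than the negative ones, a cube need not
be split until it is flat. It is enough that $U$ be almost convex on it. We then use a
nested form of the three-point rule of~\cite{AFH13}.

\begin{lemma}
\label{lm:convex}
Let $\Psi \geq \eps/2$ be convex and $T^C$--Lipschitz on a cube. Suppose that queries
return $\Psi$ up to a factor $e^{\pm2\kappa}$. Then $C\ell^d$ queries suffice to find a
point whose answer is at most $e^{0.02}\min\Psi$.
\end{lemma}

\begin{proof}
Consider first an interval, with errors $e^{\pm\tau}$, where
$\kappa \leq \tau \leq 0.01$. We query its three quartile points. If two answers differ
by a factor larger than $e^{3\tau}$, the true values are ordered in the same way. We then
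remove the part of the interval that lies beyond the worse of the two points, and
repeat. This removes at least a quarter of the interval and no minimizer.

By the Lipschitz bound, after at most $C\ell$ rounds the three answers agree up to
$e^{3\tau}$. The least and largest of the three values then satisfy
$v^+ \leq e^{5\tau}v^-$, and convexity gives $\min\Psi \geq 2v^- - v^+$. The answer at
the middle point thus equals $\min\Psi$ up to a factor $e^{\pm12\tau}$.

Minimizing over one coordinate preserves convexity and the Lipschitz bound, so we may
nest this rule $d$ times. The final output is the answer to an actual query, and its
error is at most $12^d\cdot2\kappa = 0.02$ on the logarithmic scale. \qed
\end{proof}

\begin{lemma}
\label{lm:gamma}
Let $0 \leq \gamma < 1$ and suppose that
\begin{equation}
\label{eq:gamma}
\lmax(H) \leq C\,(1+\|H\|)^\gamma \qquad \text{for all } H \in \cA\,.
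\end{equation}
Then $\cA$ is of type {\rm (III)}, and for every $z > z_\gamma$ there is a search of cost
$\lesssim \eps^{-z}$.
\end{lemma}

\begin{proof}
Let $\nu$ be the right-hand side of~\eqref{eq:gamma}. As $\nu I - H \succeq 0$, we have
$\Lambda_\theta(H,e) \leq 2\nu - \theta(\|H\|-\nu)/(d-1)$ for $\theta \in (0,1)$. This is
bounded from above, because $\gamma<1$. So~(III) holds for every $\theta \in (0,1)$, with
$M$ depending on $\theta$, and we may take $\alpha$ as close to $1$ as we wish. Let
\[
\Phi_\alpha(t) = (1-\gamma)\Bigl(t - \frac12\Bigr)
+ \frac\gamma\alpha \Bigl( \max\bigl\{ \alpha t,\ z-(d-2)t \bigr\} - 1 \Bigr).
\]
We check that $\Phi_1(t) > 0$ for all $t>1/2$. The first term in the maximum gives
$\Phi_1(t) \geq t - (1+\gamma)/2$, which settles the case $t > (1+\gamma)/2$. In the
remaining case $\gamma>0$. The second term gives an affine lower bound, whose values at
$1/2$ and at $(1+\gamma)/2$ are $\gamma(z-d/2)$ and
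$\gamma\bigl(z - (d-1)(1+\gamma)/2\bigr)$. Both are positive. We may assume $z \leq d$,
and by compactness we fix $\alpha \in (1/2,1)$ such that $\Phi_\alpha \geq c$ on
$[z/d,\,3]$.

Corollary~\ref{cor:refine} covers the scales above any fixed constant, so we may assume
that $\eps$ is small. We modify \textsc{Refine} in two ways. The initial cubes have the
largest dyadic side below $\eps^{z/d}/\ell$. A cube that is not declared flat is split
only if one of its answers is at least $\eps^z r^{2-d}$; otherwise it is handed to the
rule of Lemma~\ref{lm:convex}. By Lemma~\ref{lm:count}(b), this procedure visits
$\lesssim \eps^{-z}$ cubes.

We must show that Lemma~\ref{lm:convex} applies to a cube $Q$ of the last kind. Let
$S = \max_{B_2}U$. Lemmas~\ref{lm:grid} and~\ref{lm:count} give
\[
\eps \leq S \leq C \min\bigl\{ r^\alpha,\ \eps^z r^{2-d} \bigr\}.
\]
In particular $r = \eps^t$ with $t \in [z/d,\,3]$. Let
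$h = r\bigl(\kappa\eps/(8S)\bigr)^{1/\alpha}$. By Lemma~\ref{lm:cone} with $R=r$, we have
$|U(y) - U(x)| \leq \kappa\eps/4$ whenever $x \in Q$ and $|y-x| \leq h$. Let $U_h$ be the
convolution of $U$ with a standard mollifier supported in $B(0,h)$. On $Q$,
\[
|U_h - U| \leq \kappa\eps/4, \qquad |\nabla U_h| \leq C\eps/h, \qquad
\|H_{U_h}\| \leq C\eps/h^2.
\]
Because $\cA$ is closed and convex, $-H_{U_h} \in \cA$. Condition~\eqref{eq:gamma} thus
gives $H_{U_h} \succeq -\mu I$ on $Q$, with $\mu = C(\eps/h^2)^\gamma$. Moreover,
\[
\frac{\mu r^2}{\eps}
= C \Bigl(\frac{r^2}{\eps}\Bigr)^{1-\gamma} \Bigl(\frac S\eps\Bigr)^{2\gamma/\alpha}
\leq C\,\eps^{2\Phi_\alpha(t)} \leq C\,\eps^{2c}.
\]
For small $\eps$, the convex function $\Psi(x) = U_h(x) + \mu|x-x_Q|^2/2$ is therefore
within $\kappa\eps/2$ of $U$ on $Q$. It is also $T^C$--Lipschitz, so
Lemma~\ref{lm:convex} applies and finds a point where $U \leq 1.1\min_Q U$. Cubes
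declared flat are handled as in Corollary~\ref{cor:refine}. \qed
\end{proof}

We can now put the pieces together.

\begin{theorem}
\label{th:main}
Let $d \geq 2$ and let $\cA$ satisfy Assumption~\ref{ass:1}. If $\cA$ allows spikes,
then $V_T(\cA) = W_T(\cA) = T$. Otherwise,
\[
c\,T^{(d+2)/(d+4)} \leq V_T(\cA) \leq W_T(\cA) \lesssim T^{d/(d+1)}.
\]
As $\cA$ varies, the exponents of $V_T(\cA)$, and those of $W_T(\cA)$, form exactly the
set
\[
\left[ \frac{d+2}{d+4},\ \frac{d}{d+1} \right] \cup \{1\}\,.
\]
\end{theorem}

\begin{proof}
The lower bounds are parts~(a) and~(b) of Theorem~\ref{th:LB}. The upper bound follows
from Lemma~\ref{lm:types}, by~\eqref{eq:easy} for types~(I) and~(II), and by
Corollary~\ref{cor:refine} and Lemma~\ref{lm:adv} for type~(III).

It remains to realize each exponent. The constraint $\tr H \leq 1$ allows spikes. For
$0 \leq \gamma < 1$, let
\[
\cA_\gamma = \bigl\{ H : \ \tr H \leq 1, \ \ \lmax(H) \leq (2-\tr H)^\gamma \bigr\}.
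\]
This set is convex, since $\lmax$ is convex and the power is concave. It satisfies
Assumption~\ref{ass:1} and~\eqref{eq:gamma}. It also satisfies~\eqref{eq:ridge} with
$c_0 = 1/(2d)$, because $H = -t\,ee^\top + N$ then has $\tr H \leq (1-t)/2$ and
$\lmax(H) \leq (1+t)^\gamma/2$. By Theorem~\ref{th:LB}(c) and Lemmas~\ref{lm:adv}
and~\ref{lm:gamma}, both of its exponents equal $(z_\gamma+1)/(z_\gamma+2)$.

Next, let $\delta>0$ with $(d-2)\delta<1$. The constraint
$\lmax(H) + \delta\tr H \leq M$ excludes $tD$ for large $t$, and it
satisfies~\eqref{eq:ridge} with $\gamma=1$ and $c_0$ small. Both of its exponents are
therefore $d/(d+1)$. As $\gamma$ runs over $[0,1]$, the number $z_\gamma$ takes all
values in $[d/2,\,d-1]$, and the proof is complete. \qed
\end{proof}

This proof contains the third line of the table in the introduction. The first line
follows from~\eqref{eq:easy} and the second from Lemmas~\ref{lm:adv} and~\ref{lm:gamma}
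with $\gamma=0$, together with Theorem~\ref{th:LB}(b). The last two constraints allow
spikes.

\appendix

\section{Proof of Theorem~\ref{th:LB}}
\label{sec:LB}

\begin{proof}
All rewards below are Bernoulli. \smallskip

\noindent\emph{Part (a).}
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|x| \leq 1/4$ and
to $0$ for $|x| \geq 1/3$. For $h \leq 1/2$, the function
\[
f_h(x) = \chi(x)\,\frac{\ln(h^2+|x|^2)}{\ln h^2}\,,
\]
extended periodically, takes values in $[0,1]$ and equals $1$ at the origin. For
$|x| \leq 1/4$, its Hessian is a positive multiple of~\eqref{eq:spike}, and it lies in
$\cA$ by convexity. Elsewhere, the Hessian tends uniformly to $0$ as $h \to 0$. So
$f_h \in \cF_\cA$ for small $h$, and $f_h \to 0$ pointwise away from the origin.

Fix a strategy and feed it with zero rewards. Choose an arm $x_0$ that it then pulls with
probability $0$. By dominated convergence, the probability that it receives any nonzero
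reward against $f_h(\,\cdot - x_0)$ tends to $0$. Its regret thus tends to $T$.
\smallskip

\noindent\emph{A standard bound.}
The other parts use the argument of~\cite{ACFS02}. Let $f_0$ take values in $[1/4,1/2]$,
with maximum $1/2$. Let $f_1,\ldots,f_J$, with $J \geq 2$, have maximum
$1/2+\eps \leq 3/4$. Suppose that the differences $f_i - f_0$ take values in $[0,\eps]$
and vanish outside disjoint sets $K_i$, and that $T \leq J/(50\eps^2)$.

Under $f_0$, some $K_i$ is pulled at most $T/J$ times on average. The Kullback--Leibler
divergence between the laws of the history under $f_0$ and under $f_i$ is then at most
$(16/3)\,\eps^2T/J \leq 1/8$. By Pinsker's inequality, $K_i$ is pulled at most
$T/J + T/4 \leq 3T/4$ times on average under $f_i$. The regret against $f_i$ is thus at
least $\eps T/4$. Consequently, if such families exist in $\cF_\cA$ for all small $\eps$,
with $J \geq c\,\eps^{-z}$, then $V_T(\cA) \geq c\,T^{(z+1)/(z+2)}$.

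We fix a smooth function $\psi$ with values in $[0,1]$, supported in $(-1/2,1/2)^d$, and
such that $\psi(0)=1$. \smallskip

\noindent\emph{Part (b).}
We take $f_0 = 1/2$ and $f_i = f_0 + \eps\,\psi\bigl((\,\cdot - x_i)/r\bigr)$, where the
$x_i$ form a grid of step $r = C\sqrt\eps$. For $C$ large, the Hessians are small enough
to lie in $\cA$. This gives $z = d/2$. \smallskip

\noindent\emph{Part (c).}
In view of~(b), it suffices to obtain $z = (1+\gamma)(d-1)/2$. We may assume
$c_0 \leq 1$. For $h \leq 1/4$, let $\phi$ be the even $1$--periodic $C^2$ function with
$\phi(0)=0$ and
\[
\phi''(s) = c_0 \Bigl( h^{-1}\bigl(1-|s|/h\bigr)_+ - 1 \Bigr)
\qquad \text{for } |s| \leq 1/2\,.
\]
On $[0,1/2]$ the function $\phi''$ is nonincreasing and has integral $0$, so that
$0 \leq \phi \leq 1/4$. We write $x = (x',x_d)$ and take $f_0(x) = 1/2 - \phi(x_d)$. It
belongs to $\cF_\cA$ by~\eqref{eq:ridge}, since $\phi'' \geq -c_0$.

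Let $r = h^{(1+\gamma)/2}$ and $\eps = c_1h$, where $c_1$ is a small constant. For $x_i'$
in a grid of step $r$, we put
\[
f_i(x) = f_0(x) + \eps\,\psi\bigl( (x'-x_i')/r,\ x_d/h \bigr).
\]
On the support of the bump, $\phi'' \geq c_0/(4h)$. There, for $c_1$ small,
\[
H_{f_i} = \begin{pmatrix} N' & w \\ w^\top & -a \end{pmatrix},
\qquad a \geq \frac{c_0}{8h}, \quad |w| \leq \frac{Cc_1}{r}, \quad
\|N'\| \leq \frac{Cc_1h}{r^2} = Cc_1h^{-\gamma},
\]
where $C$ does not depend on $c_1$. With $v = (-w,a)$, this matrix equals
\[
-\frac{vv^\top}{a} + \begin{pmatrix} N' + ww^\top\!/a & 0 \\ 0 & 0 \end{pmatrix}.
\]
The first term is of the form $-t\,ee^\top$ with $t \geq a$, and the second has norm at
most $Cc_1h^{-\gamma}$. By~\eqref{eq:ridge}, $f_i \in \cF_\cA$ if $c_1$ is small enough.
There are $J \geq c\,r^{1-d} \geq c\,\eps^{-(1+\gamma)(d-1)/2}$ such bumps, as required.
\qed
\end{proof}

\end{document}
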